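# The Attainable Accuracy of a Penalty-free Infeasible Approach with Truncated Tangential Steps over the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential linearized proximal gradient method (SLPG) of Xiao, Liu and Yuan minimizes a smooth function plus a convex regularizer over the Stiefel manifold. Its theory requires every tangential subproblem to pass an accuracy test, whereas its implementation warm-starts the inner solver and cuts it off after ten iterations. We determine what such a cutoff costs. With a small constant stepsize $\eta$ and $m$ warm-started inner iterations, the worst-case long-run stationarity error is of order exactly $\eta/\sqrt m$. The upper bound holds for every convex Lipschitz regularizer. It is proportional to the jumps of the explicit multiplier formula, and so vanishes for the $\ell_{2,1}$ norm. The lower bound is attained by sparse PCA with two components. For every $m$ and every small $\eta$, there is an open set of $4\times4$ covariance matrices and starting points for which no accumulation point is stationary. Moreover, one fixed $6\times6$ covariance matrix attains the bound for all $m$ and all small $\eta$.

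## 1 Introduction

### 1.1 Problem description

We study the problem
$$
\min_X\ F(X):=f(X)+r(X)\quad\text{s.t.}\quad X\in\mathcal S_{n,p}:=\{X\in\mathbb R^{n\times p}: X^\top X=I\}.\tag{COS}
$$

**Assumption 1 (blanket assumption).** On $\Omega:=\{X:\|X\|_2\le2\}$, the gradient $\nabla f$ is bounded by $L_f$ and is $L_{f'}$-Lipschitz. The function $r$ is convex and $L_r$-Lipschitz on $\mathbb R^{n\times p}$.

Two standard instances will turn out to behave differently. In both, $f(X)=-\frac12\operatorname{tr}(X^\top LX)$ for a covariance matrix $L$.

**Problem 1 (sparse PCA).** The regularizer is $r(X)=\gamma\sum_{i,j}|X_{ij}|$.

**Problem 2 (row-sparse PCA).** The regularizer is $r(X)=\sum_i\gamma_i\|X_{i\cdot}\|_2$.

### 1.2 Existing methods

One class of methods solves a convex proximal subproblem on a tangent space at each iteration. It includes ManPG [2], its inexact variants [3], and the infeasible method SLPG [1], which replaces orthonormalization by a polynomial normal step. Recent infeasible methods of this kind are [4, 5]. Their convergence theorems assume that every subproblem is solved exactly or passes an accuracy test.

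A second class has no inner loop. Subgradient methods need $O(\epsilon^{-4})$ iterations to come near an $\epsilon$-stationary point [5, 6]. A smoothed augmented Lagrangian method finds an $\epsilon$-KKT point in $O(\epsilon^{-3})$ iterations [7], and single-loop minimax methods with Moreau-envelope guarantees appear in [8, 9].

The two results closest to ours concern ADMM with a fixed penalty. Si, Deng and Huang [10] prove an $O(\epsilon^{-2})$ bound under a normal compatibility condition, which holds for Problem 2 and fails for Problem 1 when $p\ge2$. In the other direction, [11, Proposition A.1] constructs a smooth loss on $\mathcal S_{8,4}$ for which exact ADMM with an $\ell_1$ term fails to converge, from a fixed starting point and for every large penalty.

In convex optimization, Chen and Loris [12] show that a nested primal-dual scheme converges with any fixed number of warm-started inner iterations. If the manifold is replaced by a subspace, SLPG with one inner iteration becomes the forward-partial inverse method [13]. This is a case of three-operator splitting, which is analyzed for nonconvex losses in [14].

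### 1.3 Motivation

The analysis in [1] runs an Arrow–Hurwicz inner loop at $X_k$ until its output $Y_k$ satisfies
$$
\|\Phi(X_k^\top(Y_k-X_k))\|\le c\,\eta\,\|X_k^\top X_k-I\|,\tag{1.1}
$$
where $\Phi(A)=(A+A^\top)/2$ and $\eta$ is the stepsize. The experiments in [1, Section 4.1] allow at most ten inner iterations and start each inner loop from the previous multiplier. This raises the following question.

*How accurate is SLPG when it is given only $m$ warm-started inner iterations per step?*

By analogy with [12], one might expect exact convergence. Alternatively, charging the inner duality gap $O(\eta/m)$ to every outer iteration suggests an error of order $\sqrt{\eta/m}$. Neither guess is correct.

### 1.4 Contributions

We prove that the answer is $\Theta(\eta/\sqrt m)$, uniformly in both parameters.

Theorem 1 gives the upper bound with absolute constants. It needs no inner accuracy test and no nondegeneracy assumption. It covers the $\ell_1$ norm excluded in [10], and it gives exact convergence on Problem 2 for every $m$.

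Theorem 2 gives the matching lower bound on Problem 1. In comparison with the ADMM example in [11], the loss is the ordinary quadratic PCA loss and the number of inner iterations is arbitrary. In the $4\times2$ example, the failure also persists under perturbation of the data and the starting point.

The upper bound uses two known devices: comparison with a proximal point [15], and estimates with two time indices from nonlinear semigroup theory [16]. The lower bound uses a Hopf bifurcation, a known source of cycling in minimax dynamics [17].

### 1.5 Notations and organization

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Throughout,
$$
\delta:=\eta/\sqrt m,\qquad B(X):=\tfrac12(X^\top X-I).
$$
We repeatedly use the identity
$$
B(U)=B(X)+\Phi(X^\top(U-X))+\tfrac12(U-X)^\top(U-X).\tag{1.2}
$$
Section 2 describes the algorithm. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes.

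## 2 Algorithm Description

### 2.1 Preliminary

For $W\in\partial r(X)$, the explicit multiplier formula is
$$
\Lambda(X,W):=\Phi\big(X^\top(\nabla f(X)+W)\big).
$$
To measure its jumps, fix $\sigma\in[0,4L_r]$ and $\kappa\ge0$ such that
$$
\|\Phi(X^\top W)-\Phi(X'^\top W')\|\le\sigma+\kappa\|X-X'\|
$$
for all $X,X'\in\Omega$, $W\in\partial r(X)$ and $W'\in\partial r(X')$.

The choice $(\sigma,\kappa)=(4L_r,0)$ is always valid. In Problem 2 we have $X^\top W=\sum_i\gamma_ix_ix_i^\top/\|x_i\|$, summed over the nonzero rows $x_i^\top$ of $X$. The map $x\mapsto xx^\top/\|x\|$ is $\sqrt2$-Lipschitz, so there we may take $\sigma=0$ and $\kappa=\sqrt2\|\gamma\|_2$.

Set $G:=L_f+L_r$ and $\ell:=L_{f'}+G+\kappa$, and assume $G>0$. Then
$$
\|\Lambda(X,W)-\Lambda(X',W')\|\le\sigma+2\ell\|X-X'\|.\tag{2.1}
$$

**Definition 1.** For $U\in\mathcal S_{n,p}$, let
$$
\operatorname{res}(U):=\min_{W\in\partial r(U)}\|\nabla f(U)+W-U\Lambda(U,W)\|.
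$$
The *stationarity error* of $X\in\mathbb R^{n\times p}$ is
$$
\mathcal G(X):=\min_{U\in\mathcal S_{n,p}}\big\{\ell\|X-U\|+\operatorname{res}(U)\big\}.
$$

This is the usual near-stationarity criterion of weakly convex optimization [6, 15]. The function $\mathcal G$ vanishes exactly at the first-order stationary points of (COS). It is $\ell$-Lipschitz and is at least $\ell\operatorname{dist}(X,\mathcal S_{n,p})$. Hence the final orthonormalization used in [1] at most doubles it.

### 2.2 Algorithm

**Algorithm SLPG($m$).** Choose $\eta>0$, an integer $m\ge1$, a point $X_0\in\mathcal S_{n,p}$, and a symmetric $\Lambda_0$ with $\|\Lambda_0\|\le2G$. For $k=0,1,\dots$, do the following.

1. *Tangential step.* Set $\Lambda_{k,0}=\Lambda_k$. For $j=0,\dots,m-1$, compute
$$
\begin{aligned}
D_{k,j}&=\operatorname{prox}_{\eta r}\big(X_k-\eta(\nabla f(X_k)-X_k\Lambda_{k,j})\big),\\
E_{k,j}&=\Phi(X_k^\top(D_{k,j}-X_k)),\qquad \Lambda_{k,j+1}=\Lambda_{k,j}-E_{k,j}/\eta.
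\end{aligned}
$$
2. *Warm start.* Set $Y_k=D_{k,m-1}$ and $\Lambda_{k+1}=\Lambda_{k,m}$.
3. *Normal step.* Set $X_{k+1}=Y_k(\frac32I-\frac12Y_k^\top Y_k)=Y_k(I-B(Y_k))$.

Write $C_k:=X_k^\top X_k-I$. The proximal mapping selects $W_{k,j}\in\partial r(D_{k,j})$ with
$$
D_{k,j}-X_k=-\eta\big(\nabla f(X_k)+W_{k,j}-X_k\Lambda_{k,j}\big).\tag{2.2}
$$
Substituting into the multiplier update gives
$$
\Lambda_{k,j+1}=\Phi\big(X_k^\top(\nabla f(X_k)+W_{k,j})\big)-\Phi(C_k\Lambda_{k,j}).\tag{2.3}
$$
A similar identity for ADMM appears in [10, (3.8)].

## 3 Global Accuracy of SLPG($m$)

In this section, the constants in $\lesssim$ and $O(\cdot)$ are absolute. We assume that $\eta\ell$ is below a small absolute constant, and in particular that $\eta\ell\le1/100$.

The Lagrangians of (COS) and of the $k$-th subproblem are
$$
\begin{aligned}
\mathcal H(U,\Gamma)&:=F(U)-\langle\Gamma,B(U)\rangle,\\
\mathcal L_k(U,\Gamma)&:=f(X_k)+\langle\nabla f(X_k)-X_k\Gamma,\,U-X_k\rangle+r(U)+\tfrac1{2\eta}\|U-X_k\|^2,
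\end{aligned}
$$
where $\Gamma$ is symmetric. Thus $D_{k,j}$ minimizes $\mathcal L_k(\cdot,\Lambda_{k,j})$. We also define
$$
U_k:=\frac1m\sum_{j<m}D_{k,j},\qquad
v_k:=\mathcal L_k(Y_k,\Lambda_{k,m-1})+\frac{\|E_{k,m-1}\|^2}{2\eta},\qquad
e_k:=\|Y_k-X_k\|^2+\|C_k\|.
$$
Averages of inner iterates also occur in [12]. Here they are used only in the proof.

### 3.1 Preliminary properties of the iterate sequences

**Lemma 1.** For all $k$ and $j$,
$$
\|C_k\|\le100\eta^2G^2,\qquad\|\Lambda_{k,j}\|\le2G,\qquad\|D_{k,j}-X_k\|\le4\eta G,
$$
and $E_{k,j}$, $B(Y_k)$ and $B(U_k)$ have norm at most $5\eta G$. Moreover,
$$
\|B(Y_k)\|^2\lesssim e_k\lesssim\eta^2G^2,\qquad\sum_{k<T}e_k\lesssim\sum_{k<T}\|Y_k-X_k\|^2.\tag{3.1}
$$
For $i,k\ge1$, $X\in\Omega$ and $W\in\partial r(X)$,
$$
\begin{aligned}
\|\Lambda_k-\Lambda(X,W)\|&\lesssim\sigma+\ell\big(\|X_k-X\|+\sqrt{e_{k-1}}\big),\\
\|\Lambda_k-\Lambda_i\|&\lesssim\sigma+\ell\big(\|X_k-X_i\|+\sqrt{e_{k-1}}+\sqrt{e_{i-1}}\big).
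\end{aligned}\tag{3.2}
$$

*Proof.* Suppose the bounds on $C_k$ and $\Lambda_{k,j}$ hold. Then $\|C_k\|\le\eta G\le0.01$ and $\|X_k\|_2\le1.01$. Equations (2.2) and (2.3) give the bounds on $D_{k,j}-X_k$, $E_{k,j}$ and $\Lambda_{k,j+1}$. For $U\in\{Y_k,U_k\}$, identity (1.2) gives
$$
\|B(U)\|\le\tfrac12\|C_k\|+1.1\|U-X_k\|\le5\eta G.
$$
With $B=B(Y_k)$, we have $C_{k+1}=(I+2B)(I-B)^2-I=-3B^2+2B^3$. Hence
$$
\|C_{k+1}\|\le4\|B\|^2\le\min\big\{100\eta^2G^2,\ \tfrac12\|C_k\|+10\|Y_k-X_k\|^2\big\}.
$$
This closes the induction. Since $C_0=0$, it also gives (3.1).

Finally, (2.3) shows that $\Lambda_{k+1}=\Lambda(Y_k,W_{k,m-1})+O(\ell\sqrt{e_k})$, and (3.1) shows that $\|X_{k+1}-Y_k\|\lesssim\sqrt{e_k}$. Together with (2.1), these imply (3.2). ∎

The next lemma is the source of the dependence on $m$.

**Lemma 2.** For every $k$ and every symmetric $\Gamma$,
$$
2\eta\big(\mathcal L_k(U_k,\Gamma)-v_k\big)\le\delta^2\big(\|\Lambda_k-\Gamma\|^2-\|\Lambda_{k+1}-\Gamma\|^2\big)+2\eta G\|C_k\|,\tag{3.3}
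$$
$$
\|U_k-Y_k\|\lesssim\delta\|\Lambda_{k+1}-\Lambda_k\|.\tag{3.4}
$$

*Proof.* We suppress $k$, write $\Lambda^j$ for $\Lambda_{k,j}$, and put $q_j=\min_D\mathcal L(D,\Lambda^j)$. By strong convexity, every $D$ satisfies
$$
\mathcal L(D,\Lambda^{j+1})\ge q_j+\tfrac1{2\eta}\|D-D_j\|^2+\tfrac1\eta\|E_j\|^2+\tfrac1\eta\langle XE_j,D-D_j\rangle.
$$
Minimizing over $D$ and using $\|XE_j\|^2\le(1+\|C\|)\|E_j\|^2$, we get
$$
q_{j+1}\ge q_j+\frac{1-\|C\|}{2\eta}\|E_j\|^2.\tag{3.5}
$$
Thus $q_j$ is nondecreasing. Since $\|E_j\|\le5\eta G$, it follows that $q_j+\|E_j\|^2/(2\eta)\le v+G\|C\|$ for every $j<m$.

The multiplier update gives the identity
$$
2\eta\mathcal L(D_j,\Gamma)=2\eta q_j+\|E_j\|^2+\eta^2\big(\|\Lambda^j-\Gamma\|^2-\|\Lambda^{j+1}-\Gamma\|^2\big).\tag{3.6}
$$
Averaging over $j$ and using convexity of $\mathcal L(\cdot,\Gamma)$ proves (3.3).

Next let $\Sigma=\sum_{j<m}\|E_j\|^2$. By (3.5),
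$$
\frac{0.99}{2\eta}\Sigma\le q_m-q_0\le\mathcal L(D_0,\Lambda^m)-\mathcal L(D_0,\Lambda^0)\le\sqrt\Sigma\,\|\Lambda^m-\Lambda^0\|.
$$
Hence $\sqrt\Sigma\le3\eta\|\Lambda^m-\Lambda^0\|$, and therefore $\|\Lambda^{m-1}-\Lambda^0\|\le4\|\Lambda^m-\Lambda^0\|$. Average (3.6) with $\Gamma=\Lambda^{m-1}$, and use $q_j\le q_{m-1}$ and strong convexity:
$$
\|U-Y\|^2\le2\eta\big(\mathcal L(U,\Lambda^{m-1})-q_{m-1}\big)\le\Sigma/m+\delta^2\|\Lambda^0-\Lambda^{m-1}\|^2.
$$
This proves (3.4). ∎

We now pass to the Lagrangian of (COS). The normal step cancels, to leading order, the residual left by the inner loop.

**Lemma 3.** If $\|B(U)\|\le5\eta G$ and $\|\Gamma\|\le2G$, then
$$
\|X_{k+1}-U\|^2-\|X_k-U\|^2\le2\eta\big(\mathcal H(U,\Lambda_{k+1})-v_k\big)+O(\eta\ell)\big(\|X_k-U\|^2+e_k\big),\tag{3.7}
$$
$$
2\eta\big(\mathcal H(U_k,\Gamma)-v_k\big)+\tfrac12\|U_k-X_k\|^2\le\delta^2\big(\|\Lambda_k-\Gamma\|^2-\|\Lambda_{k+1}-\Gamma\|^2\big)+O(\eta\ell)e_k.\tag{3.8}
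$$

*Proof.* Let $\mathrm{err}$ denote any term of size $O(\eta\ell)(\|X_k-U\|^2+e_k)$. By (1.2) and the smoothness of $f$,
$$
2\eta\mathcal L_k(U,\Gamma)=2\eta\mathcal H(U,\Gamma)+\|U-X_k\|^2+\mathrm{err}.\tag{3.9}
$$
Taking $U=U_k$ and using (3.3) gives (3.8), because $\eta\ell$ is small.

Now put $Y=Y_k$, $B=B(Y)$ and $E=E_{k,m-1}$. Strong convexity gives
$$
2\eta\mathcal L_k(U,\Lambda_{k,m-1})\ge2\eta v_k-\|E\|^2+\|U-Y\|^2.
$$
Since $\Lambda_{k,m-1}=\Lambda_{k+1}+E/\eta$, equation (3.9) turns this into
$$
\|U-Y\|^2-\|E\|^2+2\langle E,B(U)\rangle\le\|U-X_k\|^2+2\eta\big(\mathcal H(U,\Lambda_{k+1})-v_k\big)+\mathrm{err}.\tag{3.10}
$$
On the other hand, expanding $U-X_{k+1}=U-Y+YB$ and using (1.2) gives
$$
\|U-X_{k+1}\|^2=\|U-Y\|^2-\|B\|^2+2\langle B,B(U)\rangle-\langle B,(U-Y)^\top(U-Y)\rangle+2\operatorname{tr}B^3.
$$
Here $\|B-E\|\le e_k/2$ by (1.2), and $\|B\|^2\lesssim e_k$. The matrices $B$, $E$ and $B(U)$ all have norm at most $5\eta G$. Hence the last expression equals the left side of (3.10) up to $\mathrm{err}$, which proves (3.7). ∎

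### 3.2 Global accuracy

We work on windows of $N\ge4$ iterations. Put
$$
\theta:=\eta\ell N,\qquad\Delta:=F(X_0)-\min_{\mathcal S_{n,p}}F,\qquad\bar\Delta:=\Delta+\eta G^2.
$$
The next two lemmas hold when $\theta\le\theta_0$, a small absolute constant. The first bounds the displacement over a window.

**Lemma 4.** For $T\ge N$, let
$$
A_h:=\sum_{s<T}\|X_{\min\{s+h,T\}}-U_s\|^2,\qquad A:=\max_{0\le h\le N}A_h,\qquad\mathcal E:=\sum_{k<T}e_k.
$$
Then $A+\mathcal E\lesssim\eta N^2\bar\Delta+T\delta^2\sigma^2$.

*Proof.* Write $a_{s,k}=\|X_k-U_s\|^2$ and
$$
R:=\eta N^2\bar\Delta+T\delta^2\sigma^2+\theta(A+\mathcal E).
$$
Add (3.7) at time $k$ with $U=U_s$ to (3.8) at time $s$ with $\Gamma=\Lambda_{k+1}$. The terms containing $\mathcal H$ cancel, leaving
$$
\begin{aligned}
a_{s,k+1}-a_{s,k}+\tfrac12a_{s,s}\le{}&2\eta(v_s-v_k)+\delta^2\big(\|\Lambda_s-\Lambda_{k+1}\|^2-\|\Lambda_{s+1}-\Lambda_{k+1}\|^2\big)\\
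&+O(\eta\ell)(a_{s,k}+e_s+e_k).
\end{aligned}\tag{3.11}
$$
Fix $1\le h\le N$ and sum over $0\le s\le k<\min\{s+h,T\}$. The last term contributes $O(\theta)(A+\mathcal E)$. We show that each of the other two terms on the right contributes at most $O(R)$.

*The values.* Their sum is
$$
2\eta\sum_{d<h}\Big(\sum_{s<d}v_s-\sum_{s=T-d}^{T-1}v_s\Big).
$$
Lemma 1 gives $v_s=F(X_s)+O(\eta G^2)$. Since $X_s$ is within $\|C_s\|$ of its polar factor, we obtain $v_s\ge\min_{\mathcal S_{n,p}}F-O(\eta G^2)$. For the initial values, (3.7) with $U=X_0$ yields
$$
2\eta\sum_{s<d}(v_s-F(X_0))\le-\|X_d-X_0\|^2+O(\eta\ell)\sum_{s<d}\big(\|X_s-X_0\|^2+\eta^2G^2\big).
$$
After summing over $d<h$, each squared distance has coefficient at most $-1+O(\theta)\le0$. The values therefore contribute at most $O(\eta N^2\bar\Delta)$.

*The multipliers.* Because of the warm start, these terms telescope in $s$. Their sum is
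$$
Q_h:=\delta^2\sum_{k=1}^T\|\Lambda_k-\Lambda_{\max\{k-h,0\}}\|^2.
$$
For $k\le h$, bound the norm by $4G$. For $k>h$, use (3.2) and $\sum_{s\le T-h}\|X_{s+h}-X_s\|^2\le2A_h+2A_0$. This gives
$$
Q_h\lesssim h\eta^2G^2+T\delta^2\sigma^2+\eta^2\ell^2(A+\mathcal E)\lesssim R.
$$

The left side of (3.11) telescopes in $k$, so
$$
A_h+\sum_{s<T}\big(\tfrac12\min\{h,T-s\}-1\big)a_{s,s}\le O(R).
$$
For $h=4$, the coefficient of $a_{s,s}$ is $1$ except at the last three indices, where we use $a_{s,s}\le16\eta^2G^2$. Hence $A_0\lesssim R$. For general $h$ we then get $A_h\le A_0+O(R)\lesssim R$.

Finally, (3.1) and (3.4) give $\mathcal E\lesssim A_0+Q_1\lesssim R$. Thus $A+\mathcal E\lesssim R$, and the term $\theta(A+\mathcal E)$ is absorbed when $\theta_0$ is small. ∎

The second lemma shows that small displacement implies near-stationarity.

**Lemma 5.** Let $\rho:=1/(\eta N)=\ell/\theta$. For $s\ge1$, let
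$$
\mathcal D_s:=\|X_{s+N}-X_s\|^2+e_{s-1}+e_s+\frac1N\sum_{k=s}^{s+N-1}\big(\|X_k-X_s\|^2+\|U_k-X_s\|^2+e_k\big).
$$
Then $\mathcal G(X_s)^2\lesssim\rho^2(\mathcal D_s+\delta^2\sigma^2)$.

*Proof.* Let $\hat X$ minimize $F+\frac\rho2\|\cdot-X_s\|^2$ on $\mathcal S_{n,p}$. Let $\mathcal P(Z)=Z-\hat X\Phi(\hat X^\top Z)$ be the orthogonal projection onto the tangent space at $\hat X$. By optimality, there is $W\in\partial r(\hat X)$ such that, with $\Gamma=\Lambda(\hat X,W)$,
$$
g:=\nabla f(\hat X)+W-\hat X\Gamma=\rho\,\mathcal P(X_s-\hat X).
$$
Put $d=\|X_s-\hat X\|$ and $b=\|g\|/\rho\le d$. Then $\mathcal G(X_s)\le2\rho d$, so it suffices to bound $d$.

Comparing $\hat X$ with the polar factor of $X_s$ gives $d\le2G/\rho+\|C_s\|\le1$. By (1.2), the normal component of $X_s-\hat X$ has norm at most $(\|C_s\|+d^2)/2$. Consequently,
$$
d\le2b+\|C_s\|\le2b+\sqrt{\mathcal D_s}.\tag{3.12}
$$
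Since $\|\Gamma\|\le G$, convexity of $r$ and smoothness of $f$ give
$$
\mathcal H(U_k,\Gamma)\ge F(\hat X)+\langle g,U_k-\hat X\rangle-\tfrac\ell2\|U_k-\hat X\|^2.
$$
Add (3.7) with $U=\hat X$ to (3.8) with this $\Gamma$, and sum over $s\le k<s+N$:
$$
\|X_{s+N}-\hat X\|^2-d^2+2\eta\sum_k\langle g,U_k-\hat X\rangle\le\delta^2\|\Lambda_s-\Gamma\|^2+O(\theta)(d^2+\mathcal D_s).
$$
As $\langle g,X_s-\hat X\rangle=\rho b^2$ and $\eta N\rho=1$, the left side is at least $2b^2-4d\sqrt{\mathcal D_s}$. By (3.2), the right side is $\lesssim\delta^2\sigma^2+\theta(d^2+\mathcal D_s)$. With (3.12), this yields
$$
d^2\lesssim d\sqrt{\mathcal D_s}+\mathcal D_s+\delta^2\sigma^2+\theta d^2.
$$
For small $\theta_0$, it follows that $d^2\lesssim\mathcal D_s+\delta^2\sigma^2$. ∎

**Theorem 1.** There are absolute constants $c_*,C_*>0$ with the following property. Under Assumption 1, for all $\eta\le c_*/\ell$, $m\ge1$ and $K\ge1$, the iterates of SLPG($m$) satisfy
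$$
\frac1K\sum_{k=1}^K\mathcal G(X_k)^2\le C_*\left(\frac{\Delta+\eta G^2}{\eta K}+\ell^2\sigma^2\,\frac{\eta^2}{m}\right).
$$

*Proof.* Take $N=\lfloor\theta_0/(\eta\ell)\rfloor$. For small $c_*$ we have $N\ge4$ and $\rho\lesssim\ell$. Apply Lemma 4 with $T=K+N+1$. The inequalities
$$
\|X_k-X_s\|^2\le2a_{s,k}+2a_{s,s},\qquad\|U_k-X_s\|^2\le2a_{k,k}+2\|X_k-X_s\|^2
$$
show that $\sum_{s=1}^K\mathcal D_s\lesssim A+\mathcal E$. Lemma 5 then gives
$$
\sum_{s=1}^K\mathcal G(X_s)^2\lesssim\bar\Delta/\eta+\rho^2(K+N)\delta^2\sigma^2.
$$
It remains to note that $\rho^2N\delta^2\sigma^2\le\sigma^2\le16\bar\Delta/\eta$. ∎

**Remark 1.** If $\sigma=0$, as in Problem 2, then $\sum_k\mathcal G(X_k)^2<\infty$. Every accumulation point is then stationary, for every $m$. In general, taking $\eta$ to be a small multiple of $\ell^{-1}\min\{1,\epsilon\sqrt m/\sigma\}$ gives $\min_k\mathcal G(X_k)\le\epsilon$ within
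$$
O\Big(1+\frac{G^2+\ell\Delta}{\epsilon^2}+\frac{\ell\Delta\sigma}{\sqrt m\,\epsilon^3}\Big)
$$
outer iterations. Each uses one gradient and $m$ proximal mappings.

## 4 Sharpness on Sparse PCA

We now consider Problem 1 with $p=2$ and $\gamma=1$, and take $(\sigma,\kappa)=(4L_r,0)$. Replacing $(L,\Lambda_0)$ by $(L+tI,\Lambda_0-tI)$ changes neither the iterates $X_k$ nor $\operatorname{res}$. We may therefore work with any symmetric $L$ and make it positive definite at the end.

In this section, implied constants may depend on the fixed matrices and compact sets introduced below, but never on $\eta$ or $m$.

### 4.1 Reduction to a differential equation

Let
$$
M=\begin{pmatrix}0&0\\0&-2\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$
Fix a sign pattern $S\in\{0,\pm1\}^{(n-2)\times2}$, a matrix $P$ of the same size, and a symmetric matrix $H$ of order $n-2$. Let $\Pi$ set the entries outside the support of $S$ to zero. Define
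$$
L_\delta=\begin{pmatrix}I-M&(S+\delta P)^\top\\S+\delta P&H\end{pmatrix}.
$$
On pairs $z=(Z,\lambda)$ with $Z=\Pi Z$, let $\dot z=\mathcal F(z)$ denote the system
$$
\dot Z=\Pi\big(P+HZ+Z(M+\lambda J)\big),\qquad\dot\lambda=-\tfrac12(Z^\top Z)_{12}.\tag{4.1}
$$

Write an iterate as $X=\binom{A}{\delta Z}$ with $A\in\mathbb R^{2\times2}$. The *reduced state* of $(X,\Lambda)$ is $z=(\Pi Z,\Lambda_{12})$. The other coordinates will be controlled by
$$
\begin{gathered}
A_{ii}>0,\qquad|A_{12}|,|A_{21}|\le\delta^2,\qquad\|Z-\Pi Z\|\le\delta,\\
\|X^\top X-I\|\le\eta\delta^2,\qquad|\Lambda_{ii}-M_{ii}|\le c_0\delta.
\end{gathered}\tag{4.2}
$$

**Lemma 6.** Let $\mathcal N$ be a compact set of reduced states on which $\operatorname{sign}Z=S$, $|\lambda|\le1/4$ and $|(Z^\top Z)_{12}|\le1$. There are $c_0,\eta_0>0$ such that the following holds for $\eta\le\eta_0$, $m\ge1$ and $\|L-L_\delta\|\le\delta^2$. If $(X_k,\Lambda_k)$ satisfies (4.2) and $z_k\in\mathcal N$, then $(X_{k+1},\Lambda_{k+1})$ satisfies (4.2) and
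$$
z_{k+1}=z_k+\eta\mathcal F(z_k)+O(\eta^2).\tag{4.3}
$$

*Proof.* Write $X=X_k$. Condition (4.2) implies $A=I+O(\delta^2)$, and we always have $\delta\le\eta$. We show by induction on $j$ that $\Lambda_{k,j}$ obeys the diagonal bound in (4.2), and that $\lambda_j:=(\Lambda_{k,j})_{12}$ satisfies $|\lambda_j|\le1/2$.

The argument $X+\eta(LX+X\Lambda_{k,j})$ of the proximal mapping has upper and lower blocks
$$
A+\eta\big(I+\lambda_jJ+O(\delta)\big)\qquad\text{and}\qquad\eta S+\delta\tilde Z_j,
$$
where
$$
\tilde Z_j=Z+\eta\big(P+HZ+Z(M+\lambda_jJ)\big)+O(\eta\delta).
$$
The off-diagonal entries of the upper block have modulus less than $\eta$. So do the entries of the lower block outside the support of $S$. On that support, $\tilde Z_j$ has sign $S$. Soft thresholding at level $\eta$ therefore gives
$$
D_{k,j}=\binom{A_j}{\delta\,\Pi\tilde Z_j},\qquad A_j\text{ diagonal},\qquad(A_j)_{ii}=A_{ii}+O(\eta\delta).
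$$
In particular, $D_{k,j}-X=O(\eta\delta)$ and $(W_{k,j})_{ii}=1$.

Since $X=\binom I0+O(\delta)$, equation (2.3) gives $(\Lambda_{k,j+1})_{ii}=M_{ii}+O(\delta)$. The constant here is independent of $c_0$ provided $c_0\delta\le1$. We choose $c_0$ larger than this constant, and then choose $\eta_0$.

For the off-diagonal entry,
$$
2(E_{k,j})_{12}=-(A_{12}+A_{21})+O(\eta\delta^2)=\delta^2(Z^\top Z)_{12}+O(\eta\delta^2).\tag{4.4}
$$
The second equality uses $|(X^\top X)_{12}|\le\eta\delta^2$. As $\delta^2/\eta=\eta/m$, we obtain
$$
\lambda_{j+1}=\lambda_j-\frac\eta m\Big(\tfrac12(Z^\top Z)_{12}+O(\eta)\Big).
$$
Hence $\lambda_j-\lambda_0=O(\eta)$ for $j\le m$. This completes the induction and proves the $\lambda$-component of (4.3).

In the normal step, $B=B(Y_k)=O(\eta\delta)$. Since $A_{m-1}$ is diagonal, $|B_{12}|\le\delta^2(\frac12+O(\eta))$. Thus the upper block of $X_{k+1}=Y_k(I-B)$ satisfies (4.2). Its lower block is $\delta(\Pi\tilde Z_{m-1}+O(\eta\delta))$, and $\|C_{k+1}\|\le4\|B\|^2=O(\eta^2\delta^2)$. The remaining assertions follow for small $\eta_0$. ∎

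### 4.2 Periodic orbits

Put
$$
S_0=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad Z_0(x,y)=S_0\begin{pmatrix}x_1&y_1\\y_2&x_2\end{pmatrix}.
$$
We use two instances, whose parameters $a,\tau\in\mathbb R^2$ and $\beta>0$ are chosen in Lemma 7.

**Instance I ($n=4$).** Take $S=S_0$, $H=-J$ and $P=S_0\operatorname{diag}(a)$. With $Z=Z_0(x,y)$ and $(b_1,b_2)=(3,-1)$, system (4.1) becomes
$$
\dot x_i=a_i-x_i+\lambda y_i,\qquad\dot y_i=-b_iy_i+\lambda x_i,\qquad\dot\lambda=-(x_1y_1+x_2y_2).\tag{4.5}
$$

**Instance II ($n=6$).** Take $P=0$, so that $L_\delta$ does not depend on $\delta$, and
$$
S=\binom{S_0}{I},\qquad H=\begin{pmatrix}-J&\beta S_0\\\beta S_0&-M-2\beta^2\operatorname{diag}(\tau)\end{pmatrix},\qquad Z=\binom{Z_0(x,y)}{\beta^{-1}\operatorname{diag}(a)}.
$$
Now $a$ is a state variable, and (4.1) consists of (4.5) together with
$$
\dot a_i=2\beta^2(x_i-\tau_ia_i).\tag{4.6}
$$

We use the Hopf theorem in the following form [18, Chapters 3 and 5]. Consider a smooth family of vector fields with an equilibrium $w=0$, equal to $\mathcal Aw+\frac12\mathcal B(w,w)$ at the parameter value $\mu=0$. Suppose a simple pair of eigenvalues crosses the imaginary axis at $\pm\mathrm i\omega\neq0$ with positive speed in $\mu$, and all other eigenvalues have negative real part. Let $\mathcal A\xi=\mathrm i\omega\xi$ and $\zeta^\top\mathcal A=\mathrm i\omega\zeta^\top$, and set
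$$
h_1=-\mathcal A^{-1}\mathcal B(\xi,\bar\xi),\quad h_2=(2\mathrm i\omega I-\mathcal A)^{-1}\mathcal B(\xi,\xi),\quad
c_1=\frac{\zeta^\top\big(\mathcal B(\xi,h_1)+\frac12\mathcal B(\bar\xi,h_2)\big)}{\zeta^\top\xi}.
$$
If $\operatorname{Re}c_1<0$, then for small $R>0$ there is an exponentially stable periodic orbit
$$
w=2R\operatorname{Re}(\xi e^{\mathrm i\phi})+O(R^2)\quad\text{at}\quad\mu=\mu_2R^2+O(R^3),\qquad\mu_2>0.
$$
Here $\phi$ is proportional to time. The orbit and $\mu$ depend smoothly on $R$ and on any further parameters.

**Lemma 7.** In each instance, the parameters can be chosen so that (4.1) has a periodic orbit $\mathcal C$ on which
$$
\operatorname{sign}Z=S,\qquad y\ne0,\qquad\|(x,y,\lambda)-(\sqrt3,\sqrt3,0,0,0)\|<1/100.\tag{4.7}
$$
In Instance I, all nontrivial Floquet multipliers lie inside the unit disk. In Instance II, the same holds except for one simple real multiplier greater than $1$.

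*Proof.* *Instance I.* At the equilibrium $(x,y,\lambda)=(a,0,0)$, the eigenvalues are $-1$, $-1$, and the roots $\nu$ of
$$
(\nu+2)(\nu^2+u)+\mu,\qquad u=a_1^2+a_2^2-3,\qquad\mu=a_2^2-3a_1^2+6.
$$
We use $(\mu,u)$ as parameters near $(0,3)$, which corresponds to $a=(\sqrt3,\sqrt3)$. At that point the roots are $-2$ and $\pm\mathrm i\omega$ with $\omega=\sqrt3$, and $\operatorname{Re}(d\nu/d\mu)=1/14$ at $\nu=\mathrm i\omega$.

Let $g_i=1/(\mathrm i\omega+b_i)$. The eigenvectors $\xi$ and $\zeta$ have $x$-components $0$ and $\lambda$-component $1$. Their $y$-components are $a_ig_i$ and $-a_ig_i$, respectively. The vectors $h_1$ and $h_2$ have only $x$-components, equal to $2a_i\operatorname{Re}g_i$ and $2a_ig_i/(1+2\mathrm i\omega)$. Hence
$$
c_1=-2\Big(2+\frac1{1+2\mathrm i\omega}\Big)\frac{\sum_ia_i^2g_i\operatorname{Re}g_i}{1-\sum_ia_i^2g_i^2}
=-\frac{87+21\sqrt3\,\mathrm i}{13(5-\sqrt3\,\mathrm i)},\qquad\operatorname{Re}c_1=-\frac{93}{91}.
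$$
The Hopf theorem gives stable orbits $\mathcal C_a$ for small $\mu>0$, with
$$
\lambda=2R\cos\phi+O(R^2),\qquad y_i=2Ra_i\operatorname{Re}(g_ie^{\mathrm i\phi})+O(R^2).
$$
Since $g_1/g_2$ is not real, $y$ never vanishes when $R$ is small. Thus (4.7) holds.

*Instance II.* Let $\Psi_i(a)$ be the time average of $x_i/a_i$ over $\mathcal C_a$. By (4.5), the average of $x_i-a_i$ equals that of $\lambda y_i$. Therefore $\Psi=(1,1)+2R^2\psi(R,u)$, where $\psi$ is smooth and
$$
\psi(0,u)=\Big(\frac3{u+9},\,-\frac1{u+1}\Big).
$$
At $u=3$, this gives $\det\frac{\partial\Psi}{\partial(R,u)}=R^3/12+O(R^4)$. We also have $\partial\mu/\partial R>0$ and $\det\frac{\partial(\mu,u)}{\partial a}=-16a_1a_2<0$. Thus we can fix $a^*$ such that $\mathcal C_{a^*}$ satisfies (4.7) and $\det D\Psi(a^*)<0$. Set $\tau=\Psi(a^*)$.

We finish with the averaging argument of Pontryagin and Rodygin [19]. Put $\varepsilon=2\beta^2$, and let $w$ be coordinates on a section transverse to $\mathcal C_{a^*}$. The return map of (4.5)–(4.6) has the smooth form
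$$
(w,a)\mapsto\big(\mathcal R(w,a,\varepsilon),\ a+\varepsilon\mathcal Q(w,a,\varepsilon)\big).
$$
The map $\mathcal R(\cdot,a,0)$ has a linearly stable fixed point $w_a$. If $T_a$ is the period of $\mathcal C_a$, then
$$
\mathcal Q(w_a,a,0)=T_a\operatorname{diag}(a)(\Psi(a)-\tau).
$$
This function of $a$ vanishes at $a^*$. Its Jacobian there has negative determinant, and hence real eigenvalues $\nu_-<0<\nu_+$.

The implicit function theorem, applied to $(\mathcal R-w,\mathcal Q)=0$, gives a fixed point near $(w_{a^*},a^*)$ for small $\varepsilon>0$. At $\varepsilon=0$, the derivative of the return map is block triangular, with four stable eigenvalues and a semisimple double eigenvalue $1$. The latter splits into $1+\varepsilon\nu_\pm+o(\varepsilon)$. Fixing a small $\beta$ proves the lemma. ∎

### 4.3 The lower bound

We fix the parameters given by Lemma 7.

**Lemma 8.** In either instance, let $\mathcal N$ be a compact set of reduced states satisfying (4.7). There are $c_2,\eta_0>0$ such that $\mathcal G(X)\ge c_2\delta$ whenever $\eta\le\eta_0$, $\|L-L_\delta\|\le\delta^2$, and $(X,\Lambda)$ satisfies (4.2) with reduced state in $\mathcal N$.

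*Proof.* Otherwise there is a sequence of such data with $\delta\to0$, together with points $U=\binom{A'}{\delta Z'}\in\mathcal S_{n,2}$ satisfying $\|U-X\|+\operatorname{res}(U)=o(\delta)$. Thus there are $W\in\partial r(U)$ and bounded symmetric $\Gamma$ with
$$
W=LU+U\Gamma+o(\delta).
$$
Along a subsequence, $\Gamma\to\Gamma^\circ$ and $Z'\to Z^\circ$, where $Z^\circ$ is the matrix part of a state in $\mathcal N$. Let $x,y$ be its coordinates. Since $A'=I+o(\delta)$, the two blocks of $W$ are
$$
I-M+\Gamma+O(\delta)\qquad\text{and}\qquad S+\delta(P+HZ'+Z'\Gamma)+o(\delta).
$$

The upper block has diagonal entries $1$, so $\Gamma^\circ=M+\lambda^\circ J$ for some $\lambda^\circ$. The lower block equals $S$ on the support of $S$, so $\Pi(P+HZ^\circ+Z^\circ\Gamma^\circ)=0$. In particular, $b_iy_i=\lambda^\circ x_i$ for $i=1,2$. By (4.7), this forces $0<|\lambda^\circ|<1$.

An entry of $U$ vanishes whenever the corresponding entry of $W$ has modulus less than $1$. Hence eventually $A'$ is diagonal and $Z'=\Pi Z'$. Orthogonality of the columns of $U$ now gives, in the limit,
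$$
0=x_1y_1+x_2y_2=\lambda^\circ\big(x_1^2/3-x_2^2\big).
$$
This contradicts (4.7). ∎

**Theorem 2.** There are absolute constants $c_2,\eta_0>0$ for which SLPG($m$) on Problem 1, with $p=2$ and $\gamma=1$, satisfies
$$
\mathcal G(X_k)\ge c_2\frac\eta{\sqrt m}\qquad\text{for all }k\ge0\tag{4.8}
$$
in each of the following situations.

1. For every $\eta\le\eta_0$ and $m\ge1$, (4.8) holds on a nonempty open set of triples $(L,X_0,\Lambda_0)$ with $L\succ0$ of order $4$ and $X_0\in\mathcal S_{4,2}$. These matrices $L$ are bounded by an absolute constant.
2. There is one matrix $L\succ0$ of order $6$ such that, for every $\eta\le\eta_0$ and $m\ge1$, (4.8) holds for some initial pair $(X_0,\Lambda_0)$.

In particular, no accumulation point of these sequences is stationary.

*Proof.* Take Floquet coordinates near the orbit $\mathcal C$ of Lemma 7. Let $V$ be the squared adapted norm of the stable component, and let $\varphi$ be the unstable coordinate. In Instance I, set $\varphi\equiv0$. In Instance II, $\varphi$ is single-valued because the unstable multiplier is positive.

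With $d=\operatorname{dist}(\cdot,\mathcal C)$, the function $V+\varphi^2$ is comparable to $d^2$. Along (4.1), for some $\alpha,\alpha'>0$,
$$
\dot V\le-\alpha V+O(d^3),\qquad\dot\varphi=\alpha'\varphi+O(d^2).
$$
Choose $\varrho>0$ small and let $\mathcal N=\{V\le\varrho^2,\ |\varphi|\le\varrho\}$. Then (4.7) holds on $\mathcal N$, so Lemmas 6 and 8 apply. Within $\mathcal N$, we have $\dot V<0$ where $V\ge\varrho^2/4$, and $\varphi\dot\varphi>0$ where $|\varphi|\ge\varrho/2$. By (4.3) and compactness, for small $\eta$ any iterate satisfying (4.2) with $z_k\in\mathcal N$ obeys
$$
V(z_{k+1})<\varrho^2,\qquad\text{and}\qquad\pm\varphi(z_{k+1})>\varrho\ \text{ if }\ \varphi(z_k)=\pm\varrho.\tag{4.9}
$$

Each $(Z,\lambda)\in\mathcal N$ is the reduced state of the feasible initial pair
$$
X_0=\binom{(I-\delta^2Z^\top Z)^{1/2}}{\delta Z},\qquad\Lambda_0=M+\lambda J,\tag{4.10}
$$
which satisfies (4.2) strictly. By Lemma 8, it suffices to find trajectories whose reduced states stay in $\mathcal N$.

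*Part 1.* In Instance I, (4.9) shows that no trajectory satisfying (4.2) leaves $\mathcal N$. We may take every $L$ with $\|L-L_\delta\|<\delta^2$, and every feasible pair that satisfies (4.2) strictly and has $z_0$ in the interior of $\mathcal N$.

*Part 2.* In Instance II, choose a path $z_0(t)\in\mathcal N$, $t\in[-1,1]$, with $\varphi(z_0(t))=t\varrho$, and lift it by (4.10). By (4.9), a trajectory can first leave $\mathcal N$ only with $\varphi>\varrho$ or with $\varphi<-\varrho$. Let $I_+$ and $I_-$ be the corresponding sets of $t$. They are disjoint, and $\pm1\in I_\pm$.

Suppose $t\in I_+$ first exits at time $k$. By (4.9), $\varphi(z_i)>-\varrho$ for all $i\le k$, and $\varphi(z_k)>\varrho$. The iteration map is continuous, so these strict inequalities persist for nearby $t$. Hence $I_+$ is relatively open, and likewise $I_-$. Since $[-1,1]$ is connected, some $t$ belongs to neither set. Its trajectory stays in $\mathcal N$.

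Finally, add a fixed multiple of $I$ to make $L$ positive definite, and shift $\Lambda_0$ accordingly. If $L'$ is the leading $2\times2$ block of the shifted matrix, then $\Lambda_0=I-L'+\lambda J+O(\delta)$. Thus $\|\Lambda_0\|\le L_f+2\le2G$, as the algorithm requires. ∎

In these examples, $\ell$ and $\sigma$ are bounded by absolute constants. Theorems 1 and 2 therefore show that the worst-case value of
$$
\limsup_{K\to\infty}\Big(\frac1K\sum_{k=1}^K\mathcal G(X_k)^2\Big)^{1/2}
$$
is of order exactly $\eta/\sqrt m$, even on a single sparse PCA instance.

**Remark 2.** Part 1 remains true if the inner loop also stops as soon as (1.1) holds, provided $c\eta\le1$, which is implied by the stepsize assumption of [1]. Indeed, an early stop gives $\|E_{k,j}\|\le\eta\delta^2$. By (4.4), $(Z^\top Z)_{12}=O(\eta)$, so the omitted updates would change $\lambda$ by only $O(\eta^2)$. Lemma 6 is therefore unaffected. Thus the convergence theorem of [1] does not survive any finite cap on the inner loop.

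## 5 Conclusion

With stepsize $\eta$ and $m$ warm-started inner iterations, SLPG has worst-case long-run stationarity error $\Theta(\eta/\sqrt m)$. In this law, halving the stepsize has the same effect as quadrupling the inner work. The error vanishes when the explicit multiplier formula is Lipschitz, as in row-sparse PCA, and it is attained by entrywise sparse PCA with two components.

Both theorems concern small constant stepsizes, and the upper bound uses the same number of inner iterations at every step. The Barzilai–Borwein stepsizes used in the experiments of [1] are not covered.
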